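# Sharp Rates for Federated Averaging with Reshuffled, Independent and Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with regularized participation, every client takes part exactly once in each meta-epoch of $R$ rounds. Malinovsky, Horváth, Burlachenko and Richtárik (2023) analyzed the resulting method, RR-CLI, for smooth and strongly convex losses. Their statistical term is proportional to the condition number. Under the same assumptions, we determine the worst-case last-iterate error of RR-CLI with client and data reshuffling up to an absolute constant, for every cohort size and all step sizes up to $1/L$. With at least two clients per round, the statistical term stays bounded as the smoothness constant grows. With one client per round, a logarithmic factor remains, and it cannot be removed. Our lower bound holds for every sequence of cohorts and every data order, so client reshuffling is worst-case optimal among all client selection rules, including adaptive ones. We also obtain matching bounds for independent sampling and for cyclic participation, and an improved upper bound when the clients are shuffled only once.

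## 1. Introduction

Federated learning (FL) fits one model to data that remain on many separate devices (McMahan et al., 2017). With $M$ clients holding $N$ data points each, the training problem is

$$
\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x)=\frac1N\sum_{j=1}^N f_m^j(x). \tag{1}
$$

In cross-device applications only a cohort of $C$ clients works in a given round, and the server has to choose the cohorts. Malinovsky et al. (2023) proposed drawing them without replacement, so that each client appears once in a meta-epoch of $R=M/C$ rounds.

Their main result (Theorem 6.1 there, with the variance estimate that follows it) assumes that every $f_m^j$ is $\mu$-strongly convex and $L$-smooth. For a local step size $\gamma\le 1/L$ and $T$ meta-epochs, it gives

$$
\mathbb E\|x_T-x_\star\|^2\lesssim(1-\gamma\mu)^{NRT}\|x_0-x_\star\|^2+\frac{\gamma N\zeta^2}{\mu}\Big(a+\frac{aR}{C}\Big)+\frac{\gamma\sigma^2}{\mu}\,a,\qquad a=\gamma LN. \tag{2}
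$$

Here $\zeta^2$ and $\sigma^2$ are the gradient variances at the solution $x_\star$, between and within clients respectively.

After tuning the step size, $aR$ is of order $\kappa/T$ up to a logarithm, where $\kappa=L/\mu$. Since $T$ is the number of times each device participates, $aR$ is typically large in cross-device FL. The bound (2) leaves open whether the large factors $a$ and $aR$ are real, and whether another participation rule could do better. This paper answers both questions.

## 2. Contributions

- **A sharp bound for RR-CLI.** Under client and data reshuffling, we replace $a$ by $\min\{1,a\}$ and $aR$ by $\min\{1,aR\}$ in (2). An additional term $\log_2(1+a)$ appears only when $C=1$ (Theorem 6.1).
- **Optimality of client reshuffling.** We prove a matching lower bound, including the logarithm. It holds simultaneously for all sequences of cohorts and all local data orders (Theorem 6.2).
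- **Other participation schemes.** We determine the worst-case error of independent sampling and of cyclic participation, and we improve (2) for clients that are shuffled once (Theorems 6.4 and 6.5).

The table lists the factor that takes the place of $a+aR/C$ in (2). We write $\bar a=\min\{1,a\}$ and $\ell=\log_2(1+a)$.

| Participation | Factor | Matching lower bound |
|---|---|---|
| Client reshuffling | $\Psi_{\rm RR}=\bar a+\frac1C\min\{1,aR\}+\mathbf 1_{\{C=1\}}\ell$ | yes, for every schedule |
| Independent sampling | $\Psi_{\rm ind}=\bar a+\frac1C+\mathbf 1_{\{C=1\}}\ell$ | yes, if $R\ge2$ |
| Deterministic regularized, $\gamma\mu NR\le1$ | $\Psi_{\rm det}=R^2\ell$ | yes, for cyclic schedules with $R\ge2$ |
| Client shuffle-once | $\Psi_{\rm SO}=\bar a+\frac RC\ell$ | not in general |

All our upper bounds require the local data to be reshuffled at each participation. We do not improve the upper bound (2) for local data that are shuffled only once.

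## 3. Related Work

### 3.1 Local Methods

Analyses of FedAvg that bound the heterogeneity only at the solution usually require $\gamma\lesssim1/(LN)$, that is, $a\lesssim1$ (Khaled et al., 2020; Koloskova et al., 2020; Malinovsky et al., 2022). The analysis of FedRR (Mishchenko et al., 2022) allows $\gamma\le1/L$ under full participation and has the same factor $a$ as (2). For larger steps, the fixed-point bias has been studied for quadratic clients (Patel, 2025; Wang, 2026) and for proximal local updates (Wang, 2026).

### 3.2 Client Sampling and Selection

The closest work is Malinovsky et al. (2023), whose method and assumptions we keep. We know of no published improvement of (2). Cho et al. (2023) study cyclic participation under the Polyak–Łojasiewicz condition with uniformly bounded heterogeneity. Li and Lyu (2023, 2024) give upper and lower bounds for sequential FL, which has $C=1$. Their upper bounds use step sizes with $aR\lesssim1$.

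### 3.3 Random Reshuffling

For one machine with $n$ convex components, Liu (2026) proved that the function gap of the averaged iterate has the sharp noise factor $\min\{1,\gamma Ln\}$. Chen and Zhang (2026) and Liu, Guo and Han (2026) obtained last-iterate versions up to logarithms. The survey of Emmanouilidis (2026) covers further results, including the strongly convex small-epoch regime. These results cannot be applied at the client level, because a local epoch is in general not a gradient step on a convex function.

Our upper bounds use three known ideas.

- The auxiliary sequence built from gradients at the solution is due to Mishchenko et al. (2020). It also underlies (2).
- Controlling the bias of sampling without replacement by exchanging two positions follows Nagaraj et al. (2019) and Sherman et al. (2021). We bound the cost of an exchange by function values, as Lei and Ying (2020) do.
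- Using an earlier iterate as the comparison point is a standard last-iterate device (Shamir and Zhang, 2013; Attia et al., 2025).

The new ingredients are an inequality for a whole local epoch (Lemma B.2) and an exchange argument involving three clients (Section C.3).

### 3.4 Lower Bounds

Piecewise quadratic functions that turn fluctuations into bias appear in Rajput et al. (2020), Glasgow et al. (2022), Yun et al. (2022) and Cha et al. (2023). The last paper also treats arbitrary permutations on one machine. Our first construction uses this mechanism. Our second is inspired by the rotating instance of Kim et al. (2025), and by Baillon's (1978) convex gradient flow that turns while losing little norm.

## 4. Notation and Assumptions

Throughout, $M,N\ge2$, $M=CR$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Assumption 4.1.** Every $f_m^j$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$.

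**Definition 4.2 (Schedules).** A *schedule* is a sequence of $RT$ subsets of $[M]$ of size $C$, divided into $T$ meta-epochs of $R$ rounds. It is *regularized* if the cohorts of each meta-epoch partition $[M]$. We distinguish four schemes.

- *Client reshuffling:* in each meta-epoch, a fresh uniform permutation of $[M]$ is cut into $R$ consecutive cohorts.
- *Client shuffle-once:* one such permutation is drawn and then reused.
- *Cyclic participation:* one deterministic ordered partition is reused.
- *Independent sampling:* the cohorts are independent and uniformly distributed.

## 5. Description of Algorithm

In round $r$ of meta-epoch $t$, the server sends $x_t^r$ to the cohort $S_t^r$. Each client $m\in S_t^r$ takes a permutation $(\pi_0,\dots,\pi_{N-1})$ of $[N]$ and computes

$$
y_0=x_t^r,\qquad y_{j+1}=y_j-\gamma\nabla f_m^{\pi_j}(y_j),\qquad \Phi_m(x_t^r):=y_N .
$$

The server then averages:

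$$
x_t^{r+1}=\frac1C\sum_{m\in S_t^r}\Phi_m(x_t^r),\qquad x_t^0=x_t,\qquad x_{t+1}=x_t^R .
$$

With a regularized schedule, this is RR-CLI with the step sizes used in (2). In particular, the server step size is $\eta=\gamma N$. In the upper bounds, the local permutations are uniform, independent of each other and independent of the schedule. In the lower bounds, they are arbitrary.

## 6. Convergence Guarantees

Define

$$
\zeta^2=\frac1M\sum_m\|\nabla f_m(x_\star)\|^2,\qquad \sigma^2=\frac1{MN}\sum_{m,j}\|\nabla f_m^j(x_\star)-\nabla f_m(x_\star)\|^2 .
$$

In the notation of Malinovsky et al. (2023), $\zeta^2=\tilde\sigma_\star^2$ and $\zeta^2+\sigma^2=\sigma_\star^2$. For a factor $\Psi$ from Section 2, the statistical term is

$$
\mathcal E(\Psi)=\frac{\zeta^2}{\mu^2}\min\{1,\eta\mu\Psi\}+\frac{\gamma\sigma^2}{\mu}\,\bar a .
$$

We begin with the main result.

**Theorem 6.1.** *Let Assumption 4.1 hold and let $\gamma\le1/L$. With client reshuffling,*

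$$
\mathbb E\|x_T-x_\star\|^2\le2(1-\gamma\mu)^{2NRT}\|x_0-x_\star\|^2+6000\,\mathcal E(\Psi_{\rm RR}), \tag{3}
$$

*where*

$$
\Psi_{\rm RR}=\min\{1,a\}+\frac{\min\{1,aR\}}C+\mathbf 1_{\{C=1\}}\log_2(1+a).
$$

Up to constants, (3) is never larger than (2). For $C\ge2$, its statistical term is $O(\gamma(N\zeta^2+\sigma^2)/\mu)$, which does not involve $L$. If also $a\ge1$, this improves on (2) by a factor of order at least $a(1+R/C)$.

The next theorem shows that every term is needed, however the clients are selected. Given $D,\zeta,\sigma\ge0$, call a problem and starting point *admissible* if Assumption 4.1 holds, the two variances are at most $\zeta^2$ and $\sigma^2$, and $\|x_0-x_\star\|\le D$.

**Theorem 6.2.** *Let $\kappa\ge2$, $\gamma\le1/L$ and $\gamma\mu NRT\ge1$. There is an admissible problem of dimension at most $1+\max\{M,N\}$ such that, for every schedule and all local permutations,*

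$$
\|x_T-x_\star\|^2\gtrsim(1-\gamma\mu)^{2NRT}D^2+\mathcal E(\Psi_{\rm RR}).
$$

This inequality is deterministic, so it also covers rules that choose clients or data orders using losses and gradients. The condition $\gamma\mu NRT\ge1$ only excludes runs that are too short to converge. If it fails, the problem $f_m^j=\frac\mu2\|x\|^2$ already has error at least $D^2/16$.

**Corollary 6.3.** *Let $C\ge2$, let $K=RT$ be the number of rounds, and put*

$$
\mathcal R=\frac1{\mu^2K}\Big[\Big(\zeta^2+\frac{\sigma^2}N\Big)\min\Big\{1,\frac\kappa K\Big\}+\frac{\zeta^2}C\min\Big\{1,\frac\kappa T\Big\}\Big].
$$

*For $\iota\ge1$ and $\gamma=\min\{1/L,\ \iota/(\mu NK)\}$, client reshuffling satisfies, on every admissible problem,*

$$
\mathbb E\|x_T-x_\star\|^2\lesssim\big(e^{-2NK/\kappa}+e^{-2\iota}\big)D^2+\iota^2\mathcal R .
$$

*If $\kappa\ge2$, then for every $\gamma\le1/L$ some admissible problem has error $\gtrsim\min\{D^2,\mathcal R\}$ under every schedule.*

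Tuning (2) gives the same expression with the two minima replaced by $\kappa/K$ and $\kappa/T$. For $K\le\kappa$, the corollary therefore gains a factor of at least $\kappa/K$ in the statistical term, up to logarithms.

We now turn to the other participation schemes.

**Theorem 6.4.** *Let Assumption 4.1 hold and let $\gamma\le1/L$. Then (3) holds with $\Psi_{\rm RR}$ replaced by*

1. *$\Psi_{\rm ind}$ for independent sampling;*
2. *$\Psi_{\rm SO}$ for client shuffle-once;*
3. *$\Psi_{\rm det}$ for any deterministic regularized schedule, provided $\gamma\mu NR\le1$.*

**Theorem 6.5.** *Assume the conditions of Theorem 6.2 and $R\ge2$. For independent sampling, some admissible problem satisfies*

$$
\mathbb E\|x_T-x_\star\|^2\gtrsim(1-\gamma\mu)^{2NRT}D^2+\mathcal E(\Psi_{\rm ind}).
$$

*For each cyclic schedule, the same holds with $\Psi_{\rm det}$.*

Note that $\Psi_{\rm RR}\asymp\Psi_{\rm ind}\min\{1,a(R+C)\}$. In the worst case, client reshuffling thus loses at most a constant against independent sampling. Its factor is of smaller order exactly when $\gamma LN(R+C)\ll1$.

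**Remark 6.6.** A long local epoch can turn the iterate around $x_\star$ while reducing its distance to $x_\star$ very little. This is the source of the logarithm. In a random cohort of two or more clients, the clients either turn in different directions, so that averaging reduces the distance, or they turn together, so that the turn is nearly uncorrelated with their gradients at $x_\star$. A single client has no such protection, and neither does a deterministic cohort of identical clients.

## 7. Conclusion and Future Work

We have determined the worst-case error of RR-CLI with reshuffling up to absolute constants, and shown that no client selection rule improves on it. We did not optimize the constants. The lower bounds concern plain averaging with a constant step size. Natural next questions are sharp federated bounds for the shuffle-once options, the effect of other server step sizes, and the value of adaptive selection in low dimension.

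# Appendix

## A. Notation

We translate so that $x_\star=0$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

| Symbol | Meaning |
|---|---|
| $q,\ \rho$ | $1-\gamma\mu$ and $q^N$ |
| $w_j,\ W$ | $q^{N-1-j}$ and $\sum_{j=0}^{N-1}w_j$ |
| $g_m,\ s_m^2$ | $\nabla f_m(0)$ and $\frac1N\sum_j\lVert\nabla f_m^j(0)-g_m\rVert^2$ |
| $\epsilon_m^2$ | $\eta^2\lVert g_m\rVert^2+\gamma^2Ws_m^2$ |
| $\bar\epsilon^2$ | $\frac1M\sum_m\epsilon_m^2=\eta^2\zeta^2+\gamma^2W\sigma^2$ |
| $U_m(x)$ | $\Phi_m(x)+\eta g_m$ |

We often use $W\le N$ and

$$
1-\rho=\gamma\mu W\le\min\{1,\eta\mu\}\le\bar a\le\ell\le1.45\,a .
$$

Write $f_m^j(x)=f_m^j(0)+\langle\nabla f_m^j(0),x\rangle+\frac\mu2\|x\|^2+h_m^j(x)$. Each $h=h_m^j$ is convex, $(L-\mu)$-smooth and nonnegative, with $h(0)=0$. Hence $h(cx)\le c\,h(x)$ for $c\in[0,1]$.

A convex $H$-smooth function satisfies $h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac1{2H}\|\nabla h(x)-\nabla h(y)\|^2$ (Nesterov, 2018, Theorem 2.1.5). Since $\gamma(L-\mu)\le\gamma Lq\le q$, this gives

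$$
\gamma^2\|\nabla h(x)\|^2\le\gamma L\cdot2\gamma q\,h(x),\qquad 2\gamma q\langle\nabla h(x),x\rangle\ge2\gamma q\,h(x)+\gamma^2\|\nabla h(x)\|^2. \tag{4}
$$

It also shows that $x\mapsto x-\frac\gamma q\nabla h(x)$ is nonexpansive. For fixed permutations, each local step is therefore $q$-Lipschitz, and each $\Phi_m$ and each round is $\rho$-Lipschitz.

## B. Variance Bounds

**Lemma B.1.** *Let $v_1,\dots,v_n$ have sum zero and mean squared norm $s^2$, and let $\pi$ be a uniform permutation.*

1. *For $c_i\ge0$, we have $\|\sum_ic_iv_{\pi_i}\|_{L^2}^2\le s^2\sum_ic_i^2$.*
2. *Let $X$ be a function of $\pi$ and of randomness independent of $\pi$. Let $X^{ik}$ be its value after positions $i$ and $k$ of $\pi$ are exchanged. Then $|\mathbb E\langle v_{\pi_i},X\rangle|\le\frac sn\sum_k\|X-X^{ik}\|_{L^2}$.*

*Proof.* For $i\ne k$ we have $\mathbb E\langle v_{\pi_i},v_{\pi_k}\rangle=-s^2/(n-1)\le0$, which gives part 1.

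An exchange preserves the law of $\pi$, so $\mathbb E\langle v_{\pi_i},X^{ik}\rangle=\mathbb E\langle v_{\pi_k},X\rangle$. These numbers sum to zero over $k$. Thus $\mathbb E\langle v_{\pi_i},X\rangle=\frac1n\sum_k\mathbb E\langle v_{\pi_i},X-X^{ik}\rangle$, and Cauchy–Schwarz gives part 2. ∎

The next lemma says that a local epoch pays for its displacement by a decrease of the squared norm, with only a logarithmic loss.

**Lemma B.2.** *For every client $m$ and every fixed $x$,*

$$
\mathbb E\|U_m(x)\|^2+\frac1{160\,\ell}\,\mathbb E\|U_m(x)-\rho x\|^2\le\rho\|x\|^2+87\,\bar a\,\epsilon_m^2. \tag{5}
$$

*Proof.* We drop the index $m$. Put $h_j=h^{\pi_j}$, $p_j=\nabla h_j(y_j)$ and $\xi_j=\nabla f^{\pi_j}(0)-g$. Then

$$
y_0=x,\qquad y_{j+1}=qy_j-\gamma(p_j+g+\xi_j).
$$

The rescaled iterates $z_j=q^{N-j}y_j$ satisfy $z_0=\rho x$, $z_N=y_N$ and $z_{j+1}=z_j-\gamma w_j(p_j+g+\xi_j)$. Let $v^2=\|g\|^2+s^2=\mathbb E\|g+\xi_j\|^2$, and define

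$$
d_j=2\gamma q\,\mathbb Eh_j(y_j),\qquad \Delta^2=\sum_jw_jd_j,\qquad \beta_j=\mathbb E\langle\xi_j,y_j\rangle,
$$

$$
e_j=2\gamma q|\beta_j|+2\gamma v\sqrt{d_j}+\gamma^2v^2 .
$$

By (4), $\gamma^2\mathbb E\|p_j\|^2\le\gamma L\,d_j\le d_j$.

*Step 1: the sampling bias.* Exchanging position $j$ with a later position does not change $y_j$. Exchanging it with a position $i<j$ affects $y_j$ only through the function used in step $i$. The new pair $(p_i,\xi_i)$ has the same law as the old one, and the subsequent steps are $q$-Lipschitz. Lemma B.1 therefore gives

$$
|\beta_j|\le\frac{2s}N\sum_{i<j}q^{j-1-i}\big(\sqrt{d_i}+\gamma s\big).
$$

We have $w_jq^{j-i}=w_i$, $\sum_iw_i\sqrt{d_i}\le\sqrt W\Delta$ and $\gamma v\sqrt W\le\epsilon$. Hence

$$
\sum_jw_je_j\le4\epsilon(\Delta+\epsilon)+2\epsilon\Delta+\epsilon^2=6\epsilon\Delta+5\epsilon^2. \tag{6}
$$

*Step 2: increments.* Let $j\le k<N$. Since $z_k-z_j=qw_k(y_k-q^{k-j}y_j)$,

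$$
\begin{aligned}
\|z_{k+1}-z_j\|^2={}&\|z_k-z_j\|^2-2\gamma w_k\langle g,z_k-z_j\rangle\\
&+w_k^2\Big[\gamma^2\|p_k+g+\xi_k\|^2-2\gamma q\langle p_k+\xi_k,\,y_k-q^{k-j}y_j\rangle\Big].
\end{aligned}
$$

Convexity gives $\langle p_k,y_k-q^{k-j}y_j\rangle\ge h_k(y_k)-q^{k-j}h_k(y_j)$. The pairs $(\pi_k,y_j)$ and $(\pi_j,y_j)$ have the same law. Also, $\gamma^2\mathbb E\|p_k+g+\xi_k\|^2\le d_k+2\gamma v\sqrt{d_k}+\gamma^2v^2$. The expectation of the bracket is therefore at most $e_k+q^{k-j}(d_j+e_j)$.

Set $\alpha_j=w_j(d_j+e_j)+N\gamma^2\|g\|^2$. Applying Young's inequality to the inner product with $g$, we get

$$
\mathbb E\|z_{k+1}-z_j\|^2\le\Big(1+\frac1N\Big)\mathbb E\|z_k-z_j\|^2+\alpha_j+\alpha_k .
$$

We unroll this and use (6). With $\mathrm e$ denoting Euler's number, for $j<k\le N$,

$$
\mathbb E\|z_k-z_j\|^2\le\mathrm e\Big[(k-j)\alpha_j+\sum_{i=j}^{k-1}\alpha_i\Big],\qquad A:=\sum_{i=0}^{N-1}\alpha_i\le(\Delta+3\epsilon)^2. \tag{7}
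$$

*Step 3: decrease of the norm.* We claim that

$$
\mathbb E\|U(x)\|^2\le\rho\|x\|^2-\tfrac12\Delta^2+82\,\bar a\,\epsilon^2. \tag{8}
$$

Suppose first that $a>1$. Expanding one step and using (4),

$$
\mathbb E\|y_{j+1}\|^2\le q\,\mathbb E\|y_j\|^2-d_j+e_j-2\gamma q\,\mathbb E\langle g,y_j\rangle .
$$

Multiply by $w_j$, sum over $j$, and add $2\eta\mathbb E\langle g,z_N\rangle+\eta^2\|g\|^2$ to both sides. By (6),

$$
\mathbb E\|U(x)\|^2\le\rho\|x\|^2-\Delta^2+6\epsilon\Delta+6\epsilon^2+2\gamma\sum_j\mathbb E\langle g,z_N-z_j\rangle .
$$

By (7), $\frac1N\sum_j\mathbb E\|z_N-z_j\|^2\le2\mathrm eA$. The last term is thus at most $2\epsilon\sqrt{2\mathrm eA}\le5\epsilon(\Delta+3\epsilon)$. Since $-\Delta^2+11\epsilon\Delta+21\epsilon^2\le-\frac12\Delta^2+82\epsilon^2$, (8) follows.

Now suppose that $a\le1$, so that $\gamma L\le\frac12$. Let $y_j^\star=-\gamma\sum_{i<j}(g+\xi_i)$ and $\phi_j=\frac\mu2\|\cdot\|^2+h_j$. Then $y_{j+1}-y_{j+1}^\star=y_j-y_j^\star-\gamma\nabla\phi_j(y_j)$. Strong convexity, $\|\nabla\phi_j\|^2\le2L\phi_j$ and $\phi_j\le\frac L2\|\cdot\|^2$ give

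$$
\|y_{j+1}-y_{j+1}^\star\|^2\le q\|y_j-y_j^\star\|^2-\gamma\phi_j(y_j)+\gamma L\|y_j^\star\|^2 .
$$

Here $\gamma\mathbb E\phi_j(y_j)\ge d_j/2$, and $\mathbb E\|y_j^\star\|^2\le\eta^2\|g\|^2+\gamma^2Ns^2$ by Lemma B.1. Moreover, $y_N-y_N^\star=U(x)$. Unrolling gives (8), even with $a\epsilon^2$ as the last term.

*Step 4: displacement.* We claim that

$$
\mathbb E\|U(x)-\rho x\|^2\le80\,\ell\,(\Delta^2+9\bar a\epsilon^2). \tag{9}
$$

For $k\le N$, Cauchy–Schwarz gives $\gamma\sum_{i<k}w_i\|p_i\|_{L^2}\le\sqrt{\gamma Lk}\,\Delta$.

Suppose that $a\le1$. Since $\sum_i\xi_i=0$,

$$
U(x)-\rho x=-\gamma\sum_iw_ip_i+\gamma\sum_i(1-w_i)g-\gamma\sum_i(w_i-w_0)\xi_i .
$$

We have $1-w_i\le a$ and $0\le w_i-w_0\le aw_i$. By Lemma B.1, the $L^2$ norm is at most $\sqrt a\,\Delta+2a\epsilon$, which implies (9).

Suppose that $a>1$. Let $n_0=\lfloor1/(\gamma L)\rfloor<N$ and $J=\lfloor\log_2(N/n_0)\rfloor$. Then $J+1\le\log_2(4a)\le2\ell$. Consider the integer blocks $B_0=[0,n_0)$ and $B_i=[2^{i-1}n_0,2^in_0)$ for $1\le i\le J$. Let $j_i$ minimize $\alpha_j$ over $B_i$, and put $j_{J+1}=N$.

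Since $j_{i+1}-j_i\le4|B_i|$, (7) gives $\sum_{i=0}^J\mathbb E\|z_{j_{i+1}}-z_{j_i}\|^2\le5\mathrm eA$. Hence $\|z_N-z_{j_0}\|_{L^2}\le\sqrt{10\mathrm e\ell A}$. Since $\gamma Lj_0\le1$, we also have $\|z_{j_0}-z_0\|_{L^2}\le\Delta+2\epsilon$. Adding $\eta\|g\|\le\epsilon$ yields

$$
\|U(x)-\rho x\|_{L^2}\le\big(1+\sqrt{10\mathrm e\ell}\big)(\Delta+3\epsilon)\le\sqrt{40\ell}\,(\Delta+3\epsilon),
$$

which implies (9).

Finally, divide (9) by $160\ell$ and add (8). ∎

## C. Proof of the Upper Bounds (Theorems 6.1 and 6.4)

### C.1 Reduction to one meta-epoch

For each scheme and its factor $\Psi$, Sections C.2 and C.3 prove

$$
\mathbb E\|x_{t+1}\|^2\le\rho^R\,\mathbb E\|x_t\|^2+\big(174\,\bar a\gamma^2W\sigma^2+1440\,\Psi\eta^2\zeta^2\big)\sum_{r=0}^{R-1}\rho^r. \tag{10}
$$

We first show that (10) implies (3). Runs from $x_0$ and from $0$ with the same randomness end within distance $\rho^{RT}\|x_0\|$. It therefore suffices to prove $\mathbb E\|x_T\|^2\le3000\,\mathcal E(\Psi)$ when $x_0=0$. In that case (10) gives

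$$
\mathbb E\|x_T\|^2\le174\,\frac{\bar a\gamma\sigma^2}\mu+1440\,\frac{\Psi\eta^2\zeta^2}{1-\rho}. \tag{11}
$$

Suppose that $\eta\mu\Psi\le1$. Then $\eta\mu\le1$, because $\eta\mu>1$ would force $\Psi\ge\bar a=1$. Hence $1-\rho\ge\eta\mu/2$, and (11) is enough.

Suppose that $\eta\mu\Psi>1$. Let $x_T'$ be the output for the losses $f_m^j-\langle g_m,\cdot\rangle$, with the same randomness. This problem has solution $0$, the same $\sigma$, and $\zeta=0$. By (11), $\mathbb E\|x_T'\|^2\le174\,\bar a\gamma\sigma^2/\mu$.

Let $\Gamma_k$ be the mean of $\|g_m\|^2$ over the cohort $k$ rounds before the last one. That round multiplies the distance between the two runs by at most $\rho$ and adds at most $\gamma W\sqrt{\Gamma_k}$. Since $\gamma W=(1-\rho)/\mu$, Cauchy–Schwarz gives

$$
\|x_T-x_T'\|^2\le\frac{1-\rho}{\mu^2}\sum_{k\ge0}\rho^k\,\Gamma_k .
$$

For the three random schemes, $\mathbb E\Gamma_k=\zeta^2$. For a deterministic regularized schedule, the $\Gamma_k$ sum to $R\zeta^2$ over each meta-epoch, so $\sum_k\rho^k\Gamma_k\le R\zeta^2/(1-\rho^R)$. In that case, the assumption $\eta\mu R\le1$ gives

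$$
1-\rho^R\ge R\eta\mu/2\ge R(1-\rho)/2. \tag{12}
$$

In all cases $\mathbb E\|x_T-x_T'\|^2\le2\zeta^2/\mu^2$, and the claim follows.

From now on we fix a meta-epoch, omit $t$, and write $\bar g_r=\frac1C\sum_{m\in S^r}g_m$. Given the schedule, the local permutations of round $r$ are independent of $x^r$. Thus Lemma B.2 applies conditionally.

### C.2 Shuffle-once and deterministic client orders

For any fixed $b$,

$$
\|U_m(x)-b\|^2=\|U_m(x)\|^2-2\rho\langle x,b\rangle-2\langle U_m(x)-\rho x,b\rangle+\|b\|^2 .
$$

Young's inequality, (5) and $1-\rho\le\ell$ give

$$
\mathbb E\|U_m(x)-b\|^2\le\rho\|x-b\|^2+161\,\ell\|b\|^2+87\,\bar a\epsilon_m^2 .
$$

Let $b_r=-\eta\sum_{l<r}\bar g_l$. For a regularized schedule, $b_0=b_R=0$. Moreover, $x^{r+1}-b_{r+1}$ is the cohort average of $U_m(x^r)-b_r$. By Jensen's inequality,

$$
\mathbb E\|x^R\|^2\le\rho^R\,\mathbb E\|x^0\|^2+\sum_{r=0}^{R-1}\rho^{R-1-r}\,\mathbb E\Big[161\,\ell\|b_r\|^2+\frac{87\bar a}C\sum_{m\in S^r}\epsilon_m^2\Big].
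$$

Suppose that the client order is uniformly distributed. Then the cohort mean of $\epsilon_m^2$ has expectation $\bar\epsilon^2$, and $\mathbb E\|b_r\|^2\le\eta^2\zeta^2R/C$ by Lemma B.1. This proves (10) for client shuffle-once. Since $\ell\le1.45a$, it also proves (10) for client reshuffling when $aR\le1$.

For a deterministic order, $\|b_r\|\le\eta R\zeta$. The weighted sum of the cohort means of $\epsilon_m^2$ is at most $R\bar\epsilon^2$, and $R\le2\sum_{r<R}\rho^r$ by (12). This proves (10) with $\Psi_{\rm det}$.

### C.3 Client reshuffling and independent sampling

Condition on $x^0$, and let $(m_1,\dots,m_M)$ be the uniform client order. We attach each local permutation to its client, so the maps $\Phi_1,\dots,\Phi_M$ are independent of the order. For two distinct positions $i,i'$ that are not used before round $r$, put

$$
\delta_r=\|\Phi_{m_i}(x^r)-\Phi_{m_{i'}}(x^r)\|_{L^2}.
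$$

By symmetry, this does not depend on the choice of $i,i'$. We define two further quantities.

- For $C\ge2$, let $\psi_r=\delta_r$, and let $G_r$ be the expected empirical variance of $(U_m(x^r))_{m\in S^r}$. Then $G_r=\frac{C-1}{2C}\|U_{m_i}(x^r)-U_{m_{i'}}(x^r)\|_{L^2}^2$, so $\psi_r\le2\sqrt{G_r}+2\eta\zeta$.
- For $C=1$, let $\psi_r=\|x^{r+1}-\rho x^r\|_{L^2}$ and $G_r=\frac1{160\ell}\|U_{m_{r+1}}(x^r)-\rho x^r\|_{L^2}^2$. Then $\psi_r\le\sqrt{160\ell G_r}+\eta\zeta$. Also $\delta_r\le2\psi_r$ for $r\le R-2$, by the triangle inequality.

The cohort average of $U_m(x^r)$ is $x^{r+1}+\eta\bar g_r$. In both cases, (5) therefore gives

$$
\mathbb E\|x^{r+1}\|^2\le\rho\,\mathbb E\|x^r\|^2+87\,\bar a\bar\epsilon^2-G_r-2\eta\,\mathbb E\langle\bar g_r,x^{r+1}\rangle. \tag{13}
$$

We claim that

$$
|\mathbb E\langle\bar g_r,x^{r+1}\rangle|\le\frac\zeta C\Big(\psi_r+\frac2R\sum_{l<r}\rho^{r-l}\psi_l\Big). \tag{14}
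$$

Fix a position $i$ in round $r$. By symmetry, the left side equals $|\mathbb E\langle g_{m_i},x^{r+1}\rangle|$. If position $k$ lies in a round $l<r$, exchanging $i$ and $k$ replaces one client of round $l$. Hence

$$
\|x^r-(x^r)^{ik}\|_{L^2}\le\rho^{r-l-1}\delta_l/C. \tag{15}
$$

For $C=1$, write $x^{r+1}=(x^{r+1}-\rho x^r)+\rho x^r$. Apply Cauchy–Schwarz to the first part, and Lemma B.1 with (15) to the second. This gives (14).

For $C\ge2$, apply Lemma B.1 with $X=x^{r+1}$. An exchange within round $r$ changes nothing. An exchange with a later round changes $X$ by $\delta_r/C$ in $L^2$. For $k$ in a round $l<r$,

$$
\|X-X^{ik}\|\le\frac1C\|\Phi_{m_i}(x^r)-\Phi_{m_k}(x^r)\|+\rho\|x^r-(x^r)^{ik}\| .
$$

Client $m_k$ has already influenced $x^r$, so $\delta_r$ does not bound the first norm directly. Take a second position $i'$ in round $r$ and put $\hat x=(x^r)^{i'k}$. After this exchange, both $m_i$ and $m_k$ belong to round $r$. Therefore $\|\Phi_{m_i}(\hat x)-\Phi_{m_k}(\hat x)\|_{L^2}=\delta_r$.

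Replacing $\hat x$ by $x^r$ costs at most $2\rho\|x^r-\hat x\|_{L^2}$, which is bounded by (15). Thus

$$
\|X-X^{ik}\|_{L^2}\le\frac1C\Big(\delta_r+\frac{2\rho^{r-l}\delta_l}C\Big)+\frac{\rho^{r-l}\delta_l}C\le\frac{\delta_r+2\rho^{r-l}\delta_l}C .
$$

Averaging over the $M=CR$ positions $k$ proves (14).

Now multiply (13) by $\rho^{R-1-r}$, sum over $r$, and insert (14). Exchanging the order of summation gives

$$
\mathbb E\|x^R\|^2\le\rho^R\|x^0\|^2+\sum_{r=0}^{R-1}\rho^{R-1-r}\Big(87\,\bar a\bar\epsilon^2+\frac{6\eta\zeta}C\psi_r-G_r\Big).
$$

Maximizing over $G_r\ge0$,

$$
\frac{6\eta\zeta}C\psi_r-G_r\le\begin{cases}30\,\eta^2\zeta^2/C,&C\ge2,\\(6+1440\,\ell)\,\eta^2\zeta^2,&C=1.\end{cases} \tag{16}
$$

This proves (10) for client reshuffling when $aR>1$.

Under independent sampling, each round is distributed as round $0$ above. Applying (13), (14) and (16) with $r=0$ to every round gives (10) with $\Psi_{\rm ind}$. ∎

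## D. Hard Instances

In this section $\kappa\ge2$, $\gamma\le1/L$, $\gamma\mu NRT\ge1$ and $x_0=x_\star=0$.

### D.1 A cone that turns oscillation into bias

**Lemma D.1.** *Let $H\in[\mu,L/2]$, and let the vectors $g_m^j$ have total sum zero. Choose $\alpha\in(0,\pi/4]$ with $\sin^2\alpha=\mu/(2H)$. For $x=(u,y)$ with $u\in\mathbb R$, put*

$$
f_m^j(x)=\frac\mu2\|x\|^2+\frac H2\operatorname{dist}^2(x,\mathcal K)+\langle g_m^j,y\rangle,\qquad\mathcal K=\{\|y\|\le u\tan\alpha\}.
$$

*These losses satisfy Assumption 4.1, and $x_\star=0$. Let $w\ge1$ be an integer with $2w\le\min\{Q,1/(\gamma H)\}$, and suppose that one of the following holds.*

1. *$Q=N$, and any $w$ vectors $g_m^j$ used consecutively in a local epoch have a sum of norm at least $S$.*
2. *$Q=NR$, and the cohort averages of the vectors used in any $w$ consecutive steps of a meta-epoch have a sum of norm at least $S$.*

*Then $\|x_T\|\ge2^{-10}\gamma S\sqrt{H/\mu}$.*

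*Proof.* Half the squared distance to a closed convex set is convex and $1$-smooth, and $\mu+H\le L$. Since $0\in\mathcal K$, the first claim follows.

For $u\ge0$, we have $\operatorname{dist}(x,\mathcal K)=(\|y\|\cos\alpha-u\sin\alpha)_+$. A step with linear term $g$ therefore keeps $u\ge0$ and satisfies

$$
u^+\ge\big(1-\tfrac32\gamma\mu\big)u+\tfrac\gamma2\sqrt{H\mu}\,\|y\|,\qquad\|y^+-y+\gamma g\|\le2\gamma H\|y\|. \tag{17}
$$

Number the $NRT$ parallel steps consecutively. Let $Y_k$ be the cohort mean of $\|y\|$ before step $k$, and let $n_0=\lfloor1/(\gamma\mu)\rfloor\le NRT$. Since $\gamma\mu\le\frac12$, we have $1-\frac32\gamma\mu\ge16^{-\gamma\mu}$. Averaging the first inequality of (17) over the cohort and unrolling gives

$$
\|x_T\|\ge\frac\gamma{32}\sqrt{H\mu}\sum_{\text{last }n_0\text{ steps}}Y_k. \tag{18}
$$

Cut time into periods of $Q$ steps, and take a block of $2w$ consecutive steps inside one period. For $k$ in the first half of the block, the second inequality of (17) gives

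$$
\gamma S\le Y_k+Y_{k+w}+2\gamma H\sum_{i=k}^{k+w-1}Y_i .
$$

To obtain this in case 1, telescope for each client and then average. In case 2, average first and then telescope. Summing over the $w$ values of $k$ and using $2\gamma Hw\le1$ shows that the mean of $Y$ over the block is at least $\gamma S/4$.

We have $2w\le\min\{Q,n_0\}$. If $n_0\le Q$, disjoint blocks cover at least half of the last $n_0$ steps. Otherwise, whole periods cover at least half of these steps, and blocks cover at least half of each period. The sum in (18) is thus at least $n_0\gamma S/16\ge S/(32\mu)$. ∎

### D.2 A ladder that turns the iterate at little cost

**Lemma D.2.** *Let $P\in\{1,R\}$ satisfy $P\ell\ge2^{27}$ and $P\eta\mu\le2^{-27}$. Let the labels $\nu_1,\dots,\nu_M\in[-1,1]$ sum to zero. There is an admissible problem in $\mathbb R^2$ such that*

$$
\|x_T\|^2\gtrsim\mathcal L_P:=\frac{\zeta^2}{\mu^2}\min\{1,\eta\mu P^2\ell\}
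$$

*for every schedule with the following three properties.*

1. *The clients in each cohort share one label.*
2. *The labels of consecutive rounds differ by at most $8/P$.*
3. *When the rounds are cut into consecutive blocks of length $P$, the squared labels have mean at least $1/4$ in each block.*

*Proof.* We may assume $\zeta>0$.

*Step 1: construction.* Set

$$
p=\min\Big\{\frac\ell{64},\frac1{100P^2\eta\mu}\Big\},\qquad\delta=\sqrt{\frac{\eta\mu}p},\qquad\tau=2^{-12}Pp\,\delta,\qquad r_*=\frac{\tau\zeta}{32\mu}.
$$

Then $Pp\ge2^{20}$ and $Pp\,\delta\le\frac1{10}$, so $256\,\delta\le\tau\le2^{-15}$. Let $I=\lceil p\rceil$ and $H_i=2^ip/\eta$. Note that $H_0\delta^2=\mu$. Since $a=2^\ell-1\ge2^{\ell/2}\ell\ln2\ge32\,p\,2^p$,

$$
\Sigma:=\sum_{i=0}^IH_i\le2^{p+2}p/\eta\le L/8 .
$$

All $N$ losses of a client with label $\nu$ equal $\frac\mu2\|x\|^2+h_\nu(x)-\zeta\nu y$, where $x=(u,y)$ and

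$$
h_\nu(u,y)=\sum_{i=0}^I\frac{H_i}2\Big[\big(y-(\tau\nu+i\delta)u\big)_+^2+\big((\tau\nu-i\delta)u-y\big)_+^2\Big].
$$

The slopes $\tau\nu\pm i\delta$ have modulus at most $\frac18$. Thus $h_\nu$ is convex and $4\Sigma$-smooth, and the problem is admissible with $x_\star=0$. By property 1, averaging has no effect.

For $u>0$, let $t=y/u$ and define the *offset* $s=t-\tau\nu$. Then $h_\nu=u^2\varphi(s)$, where $\varphi(s)=\sum_i\frac{H_i}2(|s|-i\delta)_+^2$. The geometric growth of the $H_i$ gives

$$
2\varphi(s)\le3\delta\,|\varphi'(s)|\qquad\text{for }|s|\le(I+1)\delta. \tag{19}
$$

Indeed, for $s\neq0$ write $|s|=(i_0+b)\delta$ with an integer $i_0\le I$ and $b\in(0,1]$. The ratio $2\varphi/(\delta|\varphi'|)$ is the mean of $b+k$ over $0\le k\le i_0$, with weights $2^{-k}(b+k)$. Extending the range to all $k\ge0$ increases this mean to $b+1+\frac2{b+1}\le3$.

*Step 2: one local step.* Let $J=8\tau/P=2^{-9}p\,\delta$. Suppose that

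$$
u>0,\qquad\|x\|\ge0.9\,r_*,\qquad|s|\le\delta+J. \tag{20}
$$

Then $|s|\le9\tau$, $|t|\le10\tau$ and $\gamma|\varphi'(s)|\le\gamma\Sigma|s|\le|s|/8$.

We have $\nabla h_\nu=u\varphi'(s)\,(-\bar t,1)$, where $\bar t$ is a weighted mean of the slopes of the active terms, so $|\bar t|\le\frac18$. Hence $u^+/u=q+\gamma\bar t\varphi'(s)\in[0.99,1.01]$, and

$$
s^+=s-\gamma\chi\varphi'(s)+\gamma v,\qquad\chi=(1+t\bar t)\frac u{u^+}\in\big[\tfrac34,\tfrac54\big],\qquad v=\frac{\zeta\nu}{u^+}.
$$

Since $u^+\ge r_*/2$, we have $|v|\le2\zeta/r_*\le H_0\delta/4$. There are two cases.

- If $|s|\le\delta$, then $\varphi'(s)=H_0s$, and so $|s^+|\le\delta$.
- If $|s|>\delta$, then $|v|\le|\varphi'(s)|/4$, and so $\frac34|s|\le|s^+|\le|s|-\frac\gamma2|\varphi'(s)|$.

To control the norm, use $\|x^+\|\ge\langle x^+,x\rangle/\|x\|$ and $\langle\nabla h_\nu(x),x\rangle=2h_\nu(x)$. Since $y/\|x\|=t/\sqrt{1+t^2}$ is $1$-Lipschitz in $t$,

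$$
\|x^+\|\ge\big(1-\gamma\mu-2\gamma\varphi(s)\big)\|x\|+0.99\,\gamma\zeta\tau\nu^2-\gamma\zeta|s|. \tag{21}
$$

*Step 3: one round.* Suppose that (20) holds at every step taken so far. Call a step *transient* if it ends with $|s^+|>\delta$. The transient steps form an initial segment of the round, and over them $\sum\gamma|\varphi'(s)|\le2J$. Each has $|\varphi'(s)|\ge H_0\delta$, so there are at most $2J/(\gamma H_0\delta)=N/256$ of them.

In particular, the round ends with $|s|\le\delta$. By property 2, the next round starts with $|s|\le\delta+J$.

Every other step has $|s|\le\frac43\delta$, and hence $2\varphi(s)\le2H_0\delta^2=2\mu$. Using (19) on the transient steps, the sums over the round, or over any initial part of it, satisfy

$$
\sum\big(\gamma\mu+2\gamma\varphi(s)\big)\le3\eta\mu+6\delta J\le4\eta\mu,
$$

$$
\sum\gamma\zeta|s|\le\eta\zeta\Big(\frac43\delta+\frac J{256}\Big)\le\frac{\eta\zeta\tau}{16}=2\eta\mu r_* .
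$$

*Step 4: induction.* Suppose that a block of $P$ rounds starts with $u>0$, $\|x\|\ge r_*$ and $|s|\le\delta+J$. By (21), Step 3 and induction over the steps, $\|x\|\ge(1-6P\eta\mu)r_*$ throughout the block. Thus (20) is maintained.

This estimate ignores the positive terms $0.99\,\gamma\zeta\tau\nu^2$ in (21). By the end of the block, each has been multiplied by a factor of at least $1-4P\eta\mu\ge0.99$. By property 3, together they contribute at least $0.98\,P\eta\zeta\tau/4\ge7P\eta\mu r_*$. The block therefore ends with $\|x\|\ge r_*$.

Consequently, the run that starts with $u>0$, norm $r_*$ and offset $0$ ends with norm at least $r_*$. The run from $0$ ends within $q^{NRT}r_*\le r_*/\mathrm e$ of it. Hence $\|x_T\|\ge r_*/2$. Finally, $r_*^2=2^{-34}P^2p\,\eta\zeta^2/\mu\gtrsim\mathcal L_P$. ∎

## E. Proof of the Lower Bounds and of the Corollary

Put

$$
\mathcal D_P=\frac{\zeta^2}{\mu^2}\min\big\{1,\ P\eta\mu\min\{1,Pa\}\big\}.
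$$

If a numerical hypothesis of Lemma D.2 fails, then

$$
\mathcal L_P\lesssim\mathcal D_P. \tag{22}
$$

Indeed, if $P\ell<2^{27}$, then $P\ell\lesssim\min\{1,Pa\}$. If $P\eta\mu>2^{-27}$, then also $Pa>2^{-27}$, and $\mathcal D_P\gtrsim\zeta^2/\mu^2$.

Below, $\mathbf e_i$ denotes a coordinate vector and $\mathbf 1$ the all-ones vector.

### E.1 Arbitrary schedules (Theorem 6.2)

The claimed bound is at most a sum of five terms. For each term we give a problem that does not depend on the schedule or on the permutations. The problem for the largest term then proves the theorem.

*(a) Optimization term.* Take $f_m^j=\frac\mu2\|x\|^2$ and $\|x_0\|=D$. Then $\|x_T\|^2=q^{2NRT}D^2$.

*(b) Local noise.* Apply case 1 of Lemma D.1 with

$$
g_m^j=\sigma(\mathbf e_j-\mathbf 1/N)\in\mathbb R^N,\qquad H=L/2,\qquad w=\lfloor\min\{N/2,1/(\gamma L)\}\rfloor .
$$

Any $w$ distinct vectors have a sum of squared norm $\sigma^2w(1-w/N)\ge\sigma^2w/2$. Hence $\|x_T\|^2\gtrsim\gamma^2\kappa\sigma^2w\gtrsim\gamma\sigma^2\bar a/\mu$.

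*(c) Client drift.* Take $g_m^j=\zeta(\mathbf e_m-\mathbf 1/M)\in\mathbb R^M$ and $Q'=N$. Let $H$ be the point of $[\mu,L/2]$ nearest to $1/(\gamma Q')$, and let $w=\lfloor\frac12\min\{Q',1/(\gamma H)\}\rfloor$. Case 1 of Lemma D.1 holds with $S=w\zeta/\sqrt2$, so

$$
\|x_T\|^2\gtrsim\zeta^2\,\frac H\mu\min\Big\{\gamma Q',\frac1H\Big\}^2. \tag{23}
$$

According as $1/(\gamma Q')$ lies above, inside or below $[\mu,L/2]$, the right side equals $\frac12\kappa(\gamma Q')^2\zeta^2$, $\gamma Q'\zeta^2/\mu$ or $\zeta^2/\mu^2$. Each of these is $\gtrsim\mathcal D_1$, which accounts for the summand $\bar a$ of $\Psi_{\rm RR}$.

*(d) Client sampling.* If $a>1$ or $R<4$, then $\frac1C\min\{1,aR\}\le4\bar a$, and (c) suffices. Otherwise, use the vectors of (c) with $H=L/2$, $k=\lfloor\min\{R/4,1/a\}\rfloor$ and $w=Nk$.

Suppose that client $m$ makes $n_m$ steps in a window of $w$ consecutive steps. Then $\sum_mn_m=Cw$, and at most $C(k+1)\le2Ck$ of the $n_m$ are nonzero. Since $M\ge4Ck$, the sum of the cohort averages has squared norm

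$$
\frac{\zeta^2}{C^2}\Big(\sum_mn_m^2-\frac{(Cw)^2}M\Big)\ge\zeta^2w^2\Big(\frac1{2Ck}-\frac1{4Ck}\Big)=\frac{\zeta^2N^2k}{4C}.
$$

Case 2 of Lemma D.1 gives

$$
\|x_T\|^2\gtrsim\frac{\kappa\eta^2\zeta^2k}C\gtrsim\frac{\eta\zeta^2}{\mu C}\min\{1,aR\}.
$$

*(e) The logarithm, for $C=1$.* Give $\lfloor M/2\rfloor$ clients the label $1$, and give the others the label $-\lfloor M/2\rfloor/\lceil M/2\rceil\in[-1,-\frac12]$. With $P=1$, every schedule has the three properties of Lemma D.2. That lemma, or else (c) together with (22), gives $\|x_T\|^2\gtrsim\mathcal L_1$. ∎

### E.2 Independent sampling and cyclic participation (Theorem 6.5)

*Independent sampling.* By Theorem 6.2, only the summand $1/C$ remains. If $\eta\mu>1$, it is dominated by $\bar a=1$, so assume $\eta\mu\le1$.

Take $f_m^j=\frac\mu2\|x\|^2+\zeta\langle\mathbf e_m-\mathbf 1/M,x\rangle$ and $x_0=0$. A round maps $x$ to $\rho x-\frac{1-\rho}\mu\bar g$. The vectors $\bar g$ are independent and centered, with $\|\bar g\|^2=\zeta^2(\frac1C-\frac1M)\ge\frac{\zeta^2}{2C}$. Therefore

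$$
\mathbb E\|x_T\|^2\ge\frac{(1-\rho)(1-\rho^{2RT})}{(1+\rho)\mu^2}\cdot\frac{\zeta^2}{2C}\gtrsim\frac{\eta\zeta^2}{\mu C}.
$$

*Cyclic participation.* By (a) and (b), it remains to attain $\mathcal L_R$. Give the clients of round $r$ the label $\cos(2\pi r/R)$. These labels sum to zero, change by at most $2\pi/R$ between rounds, and have mean square at least $\frac12$. If the numerical hypotheses of Lemma D.2 hold with $P=R$, the lemma gives the result.

Otherwise, by (22), it suffices to attain $\mathcal D_R$. For $R<8$ we have $\mathcal D_R\le64\,\mathcal D_1$, and (c) applies.

For $R\ge8$, give the clients of round $r$ the vectors $g_m^j=\zeta\big(\cos\frac{2\pi r}R,\sin\frac{2\pi r}R\big)$. Choose $H$ and $w$ as in (c), with $Q'=NR/4$. Within $w\le NR/8$ consecutive steps of a meta-epoch, the round indices differ by at most $R/8+1\le R/4$. The vectors used thus lie in an arc of angle $\pi/2$. Case 2 of Lemma D.1 holds with $S=w\zeta/\sqrt2$, and (23) gives $\|x_T\|^2\gtrsim\mathcal D_R$. ∎

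### E.3 Tuned step size (Corollary 6.3)

The stated step size gives $q^{2NK}\le e^{-2NK/\kappa}+e^{-2\iota}$, $\eta\mu\le\iota/K$, $a\le\iota\kappa/K$ and $aR\le\iota\kappa/T$. Substituting these into (3) proves the upper bound.

If $\gamma\mu NK<1$, problem (a) has error at least $D^2/16$, because $q\ge4^{-\gamma\mu}$ for $\gamma\mu\le\frac12$. Otherwise, $\eta\mu\ge1/K$, $a\ge\kappa/K$ and $aR\ge\kappa/T$. Hence $\mathcal E(\Psi_{\rm RR})\gtrsim\mathcal R$, and Theorem 6.2 applies. ∎
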